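# Worst-Case Growth of the Cholesky Factors of Matérn Kernel Matrices with Application to Green Functions and Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Training a support vector machine (SVM) on distinct points $v_1,\dots,v_n\in\mathbf R^d$ with labels $a\in\{-1,1\}^n$ amounts to solving

$$(P)\qquad \min\ \tfrac12x^TQx-e^Tx\quad\text{s.t.}\quad a^Tx=0,\quad 0\le x\le ce,$$

where $Q=D_aKD_a$, $D_a=\mathrm{diag}(a)$, $K_{ij}=\Phi(v_i-v_j)$ is the kernel matrix and $e$ is the vector of ones. At each iteration an interior point method computes a factorization $Q+D^2=L\Lambda L^T$, with $L$ unit lower triangular and $D$ and $\Lambda$ diagonal. Goldfarb and Scheinberg [6], extending their result for linear programs [5], proved that for fixed $Q$ the factor $L$ is bounded uniformly in $D$, without pivoting. Their bound depends on $Q$ in an unspecified way. We ask how large it can be when $Q$ comes from a kernel.

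We answer this question for the Matérn kernels

$$\Phi(z)=(2\pi)^{-d}\int e^{iz\cdot\xi}(1+|\xi|^2)^{-s}\,d\xi,\qquad s=\nu+d/2,\quad \nu>0. \tag{1}$$

Call a set *$q$-separated* if its points are at mutual distance at least $q$. Let $\beta(q)$ be the supremum of $|L_{ij}|$, $i>j$, over all $n$, all $q$-separated training sets in any order, all labels and all diagonal $D$. Put

$$\epsilon=\mathrm{dist}(\nu,\mathbf Z),\qquad \theta=\begin{cases}\nu-\epsilon&\text{if } d=1\text{ or }\nu\le1,\\ \nu&\text{if } d\ge2\text{ and }\nu>1.\end{cases} \tag{2}$$

Our main result (Theorem 5.4) is that **$\beta(q)$ grows like $q^{-\theta}$ as $q\to0$**. The upper and lower bounds agree up to constants depending on $\nu$ and $d$, except when $\nu=1$, or when $d=1$ and $\nu$ is an integer. In those cases they differ by a factor $\log(1/q)$. Some values of $\theta$ are given below.

| $\nu$ | 3/4 | 1 | 5/4 | 3/2 | 7/4 | 2 | 5/2 |
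|---|---|---|---|---|---|---|---|
| $d=1$ | 1/2 | 1 | 1 | 1 | 3/2 | 2 | 2 |
| $d\ge2$ | 1/2 | 1 | 5/4 | 3/2 | 7/4 | 2 | 5/2 |

For $D=0$ the entries of $L$ are, up to sign, values of the Lagrange functions of kernel interpolation (see [10]). The best general estimate of these functions that we know of is due to De Marchi and Schaback [3]; see also [7]. It is of order $(h/q)^\nu$, where $h$ is the fill distance. It gives a constant for quasi-uniform points, but only $q^{-\nu}$ for arbitrary ones. Formula (2) improves this exponent for every noninteger $\nu$ when $d=1$ or $\nu<1$, and shows that it cannot be improved otherwise. For polynomial splines, the one-dimensional relatives of the half-integer kernels, bounds in terms of mesh ratios are classical [2].

The main tool is the positivity of $(-\Delta)^s$ with the weight $|z|^{-2\epsilon}$. Mayboroda and Maz'ya [9] discovered this property for integer $s$ and odd $d$, where the weight is $|z|^{-1}$. They used it to find the optimal boundary behavior of polyharmonic functions in arbitrary domains, and the idea of deriving pointwise bounds from it is theirs. We prove the property for all real $s>d/2$. The proof uses the Mellin transform, as Eilertsen [4] did for a different weight and $s<d/2$, and then reduces to one estimate of an angle.

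We give two applications. First, for noninteger $\nu$ the Green function of $(1-\Delta)^s$ in an arbitrary open set vanishes at the boundary to order at least $\nu+\epsilon$, and this order is optimal. This carries the boundary exponent of [8, 9] over to fractional orders. Second, the worst-case factors are approached along the central paths of actual instances of (P).

Section 2 reduces the problem to Lagrange functions, and Section 3 proves the positivity property. The upper and lower bounds are in Sections 4 and 5, and the applications are in Sections 6 and 7.

## 2 Cholesky Factors and Lagrange Functions

Throughout, $k=\lfloor\nu\rfloor$, and $C$ and $\kappa$ denote positive constants that depend only on $\nu$ and $d$ and may change from line to line. Let $\mathcal H$ be the real Sobolev space $H^s(\mathbf R^d)$ with

$$\langle f,g\rangle=\int(1+|\xi|^2)^s\hat f\,\overline{\hat g}\,d\xi,\qquad \|f\|^2=\langle f,f\rangle,$$

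where the Fourier transform is unitary. With $\Phi_y=\Phi(\cdot-y)$ we have $\langle f,\Phi_y\rangle=f(y)$. We write $\Phi(z)=\phi(|z|)$. The function $\phi(r)$ is a positive multiple of $r^\nu K_\nu(r)$, where $K_\nu$ is the modified Bessel function, so it is analytic with $\phi'<0$ for $r>0$.

Given a finite set $S$ and a point $y\notin S$, let $g_{S,y}$ be the component of $\Phi_y$ orthogonal to all $\Phi_v$, $v\in S$. The *Lagrange function*

$$u_{S,y}=g_{S,y}/\|g_{S,y}\|^2 \tag{3}$$

is the unique combination of the $\Phi_v$, $v\in S\cup\{y\}$, that equals $1$ at $y$ and $0$ on $S$. It has the least norm among all functions in $\mathcal H$ with these values.

The following reduction uses a determinant expansion familiar from weighted least squares [1].

**Lemma 2.1** *For every diagonal $D$ and $i>j$,*

$$|L_{ij}|\le\max\{|u_{S,v_j}(v_i)|:\ S\subseteq\{v_1,\dots,v_{j-1}\}\}.$$

*Moreover, $\beta(q)$ is the supremum of $|u_{S,y}(z)|$ over all $S$, $y\notin S$ and $z\notin S\cup\{y\}$ such that $S\cup\{y,z\}$ is $q$-separated. It does not change if $L$ is replaced by $L^{-1}$ or by the unit Cholesky factor of $(Q+D^2)^{-1}$.*

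**Proof.** The labels affect only signs, so consider $F=K+D^2$. With $J=\{1,\dots,j-1\}$ we have $L_{ij}=\det F[J\cup i,J\cup j]/\det F[J\cup j,J\cup j]$. Expanding in the diagonal entries, with $\pi_T=\prod_{t\in J\setminus T}D_{tt}^2$, gives

$$L_{ij}=\frac{\sum_{T\subseteq J}\pi_T\det K[T\cup i,T\cup j]}{\sum_{T\subseteq J}\pi_T\big(\det K[T\cup j,T\cup j]+D_{jj}^2\det K[T,T]\big)}.$$

By Cramer's rule, $\det K[T\cup i,T\cup j]/\det K[T\cup j,T\cup j]=u_{S,v_j}(v_i)$ for $S=\{v_t:t\in T\}$. This proves the inequality. Conversely, if $D=0$ and the points are ordered as $S,y,z$, then $L_{n,n-1}=u_{S,y}(z)$.

The first $i-1$ entries of row $i$ of $L^{-1}$ form the vector $-F[I,I]^{-1}F[I,i]$, where $I=\{1,\dots,i-1\}$. Reordering the first $i-1$ points permutes these entries, and the last of them is $-L_{i,i-1}$. Hence $L^{-1}$ gives the same supremum. Finally, as observed in [6], the factor of $F^{-1}$ is $P\hat L^{-T}P$, where $P$ reverses the order and $\hat L$ is the factor of $PFP$. □

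Fix a smooth function $\psi$ that has compact support in the open unit ball and equals $1$ near the origin. A change of variables shows that

$$\|f(\cdot/r)\|\le r^{-\nu}\|f\|,\qquad 0<r\le1. \tag{4}$$

If $q\le1$ and $\mathrm{dist}(y,S)\ge q$, we may compare $u_{S,y}$ with $\psi((\cdot-y)/q)$, as in [3], and obtain

$$\|u_{S,y}\|\le Cq^{-\nu},\qquad \sup|u_{S,y}|\le Cq^{-\nu}. \tag{5}$$

Now let $\nu\notin\mathbf Z$. By the Sobolev embedding theorem, the derivatives of $f\in\mathcal H$ up to order $k$ are bounded by $C\|f\|$. Those of order $k$ are Hölder continuous with exponent $\nu-k$ and constant $C\|f\|$. Let $\mathcal H_0$ be the subspace on which all derivatives of order at most $k$ vanish at the origin. Then

$$|f(z)|\le C\min(|z|,1)^\nu\|f\|,\qquad f\in\mathcal H_0. \tag{6}$$

**Lemma 2.2** *Let $\nu\notin\mathbf Z$. The space $\mathcal D=C_c^\infty(\mathbf R^d\setminus\{0\})$ is dense in $\mathcal H_0$. For $f\in\mathcal H_0$, $0<r\le1$ and integers $0\le j\le s$,*

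$$\|\nabla^jf\|_{L^2(|z|\le r)}\le Cr^{s-j}\|f\|. \tag{7}$$

**Proof.** A bounded functional on $\mathcal H$ that annihilates $\mathcal D$ is a distribution supported at the origin. It is therefore $p(\partial)\delta_0$ for a polynomial $p$ with $\int|p(i\xi)|^2(1+|\xi|^2)^{-s}d\xi<\infty$. This forces $\deg p<\nu$, so the functional annihilates $\mathcal H_0$. Density follows.

Write $f=f_1+f_2$, where $\hat f_1$ is the restriction of $\hat f$ to $|\xi|\le1/r$. By Plancherel's theorem, $\|\nabla^jf_2\|_{L^2}\le Cr^{s-j}\|f\|$. By the Cauchy–Schwarz inequality, $Cr^{\nu-i}\|f\|$ bounds $\sup|\nabla^if_2|$ when $i<\nu$, and it bounds $\sup|\nabla^if_1|$ when $i>\nu$. Since $\nabla^if_1(0)=-\nabla^if_2(0)$ for $i\le k$, Taylor's theorem gives $|\nabla^jf_1|\le Cr^{\nu-j}\|f\|$ on $|z|\le r$. Integrating over this ball proves (7). □

## 3 A Weighted Positivity Property

In this section $\nu\notin\mathbf Z$. For real $w\in\mathcal D$ we write $w_1=|z|^{-2\epsilon}w$, which also lies in $\mathcal D$. The first lemma is trivial for integer $\nu$, since then $\epsilon=0$.

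**Lemma 3.1** *For every real $w\in\mathcal D$,*

$$\int|\xi|^{2s}\,\hat w\,\overline{\hat w_1}\,d\xi\ \ge\ 0. \tag{8}$$

**Proof.** Let $Y$ run over a real orthonormal basis of spherical harmonics, and let $l$ be the degree of $Y$. For $d=1$ these are the even and the odd function on $\{-1,1\}$, with $l=0,1$. The classical formula for the Fourier transform of a homogeneous function [11, Ch. IV, §4] states that, for $-d<\mathrm{Re}\,\zeta<0$,

$$\int\hat w(\xi)\,|\xi|^\zeta\,Y(\xi/|\xi|)\,d\xi=(-i)^l\gamma_l(\zeta)\,W_Y(\zeta), \tag{9}$$

where

$$\gamma_l(\zeta)=2^{\zeta+d/2}\,\frac{\Gamma((l+d+\zeta)/2)}{\Gamma((l-\zeta)/2)},\qquad W_Y(\zeta)=\int w(z)\,|z|^{-d-\zeta}\,Y(z/|z|)\,dz.$$

Since $w\in\mathcal D$, both sides of (9) are analytic for $\mathrm{Re}\,\zeta>-d$, and (9) holds in that half-plane. Replacing $w$ by $w_1$ replaces $W_Y(\zeta)$ by $W_Y(\zeta+2\epsilon)$.

Let $A_Y(\rho)$ and $B_Y(\rho)$ be the coefficients of $Y$ in $\hat w$ and $\hat w_1$ on the sphere of radius $\rho$. The integral in (8) is the absolutely convergent sum

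$$\sum_Y\int_0^\infty\big(\rho^{\nu+\epsilon+d}A_Y\big)\,\overline{\big(\rho^{\nu-\epsilon+d}B_Y\big)}\,\frac{d\rho}\rho .$$

The left side of (9) is $\int_0^\infty\rho^{\zeta+d}A_Y\,d\rho/\rho$. By Plancherel's theorem in the variable $\log\rho$, the sum equals

$$\frac1{2\pi}\sum_Y\int_{-\infty}^\infty\gamma_l(\nu+\epsilon+it)\,\overline{\gamma_l(\nu-\epsilon+it)}\;|W_Y(\nu+\epsilon+it)|^2\,dt .$$

The integral in (8) is real, so it suffices to show that the product of the two $\gamma_l$ factors has nonnegative real part. By conjugate symmetry we may take $t>0$.

The function $\gamma_l$ has no zeros or poles off the real axis. Hence an argument of the product is

$$\int_{\nu-\epsilon}^{\nu+\epsilon}\mathrm{Im}\,\frac{\gamma_l'}{\gamma_l}(\sigma+it)\,d\sigma .$$

Put $P_t(\sigma)=t/(\sigma^2+t^2)$. The partial fraction expansion of $\Gamma'/\Gamma$ gives

$$\mathrm{Im}\,\frac{\gamma_l'}{\gamma_l}(\sigma+it)=\sum_{j\ge0}P_t(\sigma+l+d+2j)-\sum_{j\ge0}P_t(\sigma-l-2j). \tag{10}$$

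Each sum in (10) is positive and is at most $\sum_{j\in\mathbf Z}P_t(\sigma+m+2j)$ for some integer $m$. This majorant has period $2$, is symmetric about every integer, and has integral $\pi$ over a period. Its integral over $[k,k+1]$ is therefore $\pi/2$.

By the definition of $\epsilon$, the interval $[\nu-\epsilon,\nu+\epsilon]$ lies in $[k,k+1]$. The argument is thus a difference of two numbers in $[0,\pi/2]$, and its cosine is nonnegative. □

Next we pass from $|\xi|^{2s}$ to the Matérn inner product.

**Lemma 3.2** *There is $C_0=C_0(\nu,d)$ such that $\langle w,w_1\rangle\ge-C_0\|w\|^2$ for every real $w\in\mathcal D$.*

**Proof.** We have $0\le(1+|\xi|^2)^s-|\xi|^{2s}\le C(1+|\xi|^2)^{s-1}$. Lemma 3.1 and the Cauchy–Schwarz inequality give $\langle w,w_1\rangle\ge-C\|w\|\,\|w_1\|_{H^{s-2}}$. It remains to show that $\|w_1\|_{H^{s-2}}\le C\|w\|$.

Suppose that $s>1$, and let $m\ge0$ be the integer with $s-2\le m<s-1$. For $i\le m$,

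$$|\nabla^iw_1|\le C\sum_{j\le i}|z|^{j-i-2\epsilon}|\nabla^jw|.$$

On $|z|\ge1$ the right side has $L^2$ norm at most $C\|w\|$. On a shell $r/2\le|z|\le r$ with $r\le1$, its $L^2$ norm is at most $Cr^{s-m-2\epsilon}\|w\|$ by (7). Since $s-m>1\ge2\epsilon$, we can sum over dyadic $r$. Hence $\|w_1\|_{H^{s-2}}\le\|w_1\|_{H^m}\le C\|w\|$.

If $s\le1$, then $d=1$ and $\epsilon=\nu\le1/2$. By (6), $|w_1|\le C|z|^{-\nu}\|w\|$ for $|z|\le1$, while $|w_1|\le|w|$ elsewhere. The claim follows because both $L^1(\mathbf R)$ and $L^2(\mathbf R)$ embed in $H^{-1}(\mathbf R)\subseteq H^{s-2}(\mathbf R)$. □

We shall use these lemmas in the following form.

**Theorem 3.3** *Let $\nu\notin\mathbf Z$ and*

$$\eta_R(z)=\frac{|z|^{2\epsilon}}{|z|^{2\epsilon}+R^{2\epsilon}}.$$

*There is $R_0=R_0(\nu,d)\in(0,1]$ such that, for $0<R\le R_0$, multiplication by $\eta_R$ is a bounded operator on $\mathcal H_0$ and*

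$$\|\eta_Rf\|^2\le2\langle f,\eta_Rf\rangle,\qquad f\in\mathcal H_0. \tag{11}$$

**Proof.** Choose $R_0\le1$ with $C_0R_0^{2\epsilon}\le1/2$. If $f\in\mathcal D$, then $w=\eta_Rf\in\mathcal D$ and $f=w+R^{2\epsilon}w_1$. Lemma 3.2 gives $\langle f,w\rangle\ge\frac12\|w\|^2$, which is (11). In particular $\|\eta_Rf\|\le2\|f\|$. Since $\mathcal D$ is dense in $\mathcal H_0$ and convergence in $\mathcal H$ implies pointwise convergence, both statements extend to $\mathcal H_0$. □

To return to point values, let $z\ne0$ and take $R=\min(|z|,R_0)$. Then $\eta_R(z)\ge1/2$ and $R\ge R_0\min(|z|,1)$. Applying (6) to $\eta_Rf$, we obtain

$$|f(z)|\le C\min(|z|,1)^{\nu-\epsilon}\sup_{0<R\le R_0}R^\epsilon\|\eta_Rf\|,\qquad f\in\mathcal H_0. \tag{12}$$

## 4 Upper Bounds on the Cholesky Factor L

We first bound a Lagrange function everywhere in terms of its size near its own node. This step works in every dimension. The case distinction in (2) arises only when we estimate that local size.

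### 4.1 Growth of a Lagrange function

Since $(1-\Delta)^s$ is in general nonlocal, we need a bound on its tails.

**Lemma 4.1** *Let $0\le b<2s$ and $\chi\in C_c^\infty(\mathbf R^d)$. Then $\int|z|^b\,|(q^2-\Delta)^s\chi|\,dz$ is bounded uniformly for $0<q\le1$.*

**Proof.** The norm $\|f\|_*=\int(1+|z|)^b|f|\,dz$ is submultiplicative under convolution. Let $H_t$ be the heat kernel and let $N>s$ be an integer. Taking Fourier transforms shows that

$$(q^2-\Delta)^s\chi=\frac1{\Gamma(N-s)}\int_0^\infty t^{N-s-1}\,\chi_t\,dt,\qquad \chi_t=e^{-tq^2}(q^2-\Delta)^N(H_t*\chi).$$

For $t\le1$ we let the derivatives fall on $\chi$ and get $\|\chi_t\|_*=O(1)$. For $t\ge1$ we let them fall on $H_t$. Since $q^{2j}e^{-tq^2}=O(t^{-j})$ and $\|\Delta^{N-j}H_t\|_*=O(t^{b/2-N+j})$, we get $\|\chi_t\|_*=O(t^{b/2-N})$. These bounds are uniform in $q$, and the integral converges because $b<2s$. □

**Theorem 4.2** *Let $\nu\notin\mathbf Z$, $0<q\le1$ and $\mathrm{dist}(y,S)\ge q$. Put $u=u_{S,y}$ and $M=\max_{|z-y|\le q}|u(z)|$. Then*

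$$|u(z)|\le CM\left(\frac{\min(|z-y|,1)}q\right)^{\nu-\epsilon}\qquad\text{for }|z-y|\ge q.$$

**Proof.** Take $y=0$, and note that $M\ge1$. Let $p$ be the Taylor polynomial of $u$ of degree $k$ at the origin. By the Sobolev embedding and (5),

$$|u(z)-p(z)|\le C(|z|/q)^\nu . \tag{13}$$

Hence $|p(qz)|\le CM$ on the unit ball, and the coefficients of the polynomial $z\mapsto p(qz)$ are at most $CM$ in absolute value. Put

$$\chi(z)=p(qz)\psi(z),\qquad g=\chi(\cdot/q),\qquad f=u-g.$$

Then $f\in\mathcal H_0$, $f=u$ on $|z|\ge q$, and $\|f\|\le CMq^{-\nu}$ by (4) and (5).

Let $0<R\le R_0$. The function $\eta_Rf$ vanishes on $S\cup\{0\}$, and $u$ is a combination of the $\Phi_v$ with $v$ in this set. So $\langle u,\eta_Rf\rangle=0$, and (11) gives

$$\|\eta_Rf\|^2\le-2\langle g,\eta_Rf\rangle=-2\int\big((1-\Delta)^sg\big)\,\eta_Rf\,dz. \tag{14}$$

Let $b=\nu+2\epsilon$. We have $b<2s$ because $2\epsilon\le1<\nu+d$. By (6) and the inequality $\eta_R\le(|z|/R)^{2\epsilon}$,

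$$|\eta_Rf|\le CMq^{-\nu}R^{-2\epsilon}|z|^b.$$

Also $((1-\Delta)^sg)(z)=q^{-2s}((q^2-\Delta)^s\chi)(z/q)$. Applying Lemma 4.1 to the finitely many functions $z^\alpha\psi$, $|\alpha|\le k$, we find

$$\int|z|^b\,|(1-\Delta)^sg|\,dz\le CMq^{b+d-2s}=CMq^{2\epsilon-\nu}.$$

Substituting these two bounds in (14) yields $R^\epsilon\|\eta_Rf\|\le CMq^{\epsilon-\nu}$. The theorem now follows from (12). □

### 4.2 The size of a Lagrange function near its node

**Lemma 4.3** *In the setting of Theorem 4.2, if $\nu<1$ or $d=1$, then $M\le C$.*

**Proof.** Take $y=0$. If $\nu<1$, then $p=1$ and the claim follows from (13).

Let $d=1$, and list the points of $S$ so that $|t_1|\le|t_2|\le\cdots$. Let $m$ be the smaller of $k$ and the number of these points in $[-1,1]$. Put

$$\omega(z)=\prod_{i\le m}(z-t_i),\qquad r=\min(|t_{m+1}|,1),$$

with $r=1$ if there is no point $t_{m+1}$. Then $r\ge q$, and $r\ge|t_i|$ for $i\le m$. If $m<k$, then $r=1$.

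The function $\omega(z)\psi(z/r)/\omega(0)$ equals $1$ at the origin and vanishes on $S$. By (4) and the minimality of $u$,

$$\|u\|\le Cr^{m-\nu}/|\omega(0)|. \tag{15}$$

Newton's interpolation formula gives $u(z)=\omega(z)U(z)$, where $U(z)$ is the divided difference $u[t_1,\dots,t_m,z]$. In particular $U(0)=1/\omega(0)$. By the Hermite–Genocchi formula, $U(z)$ is the integral of $u^{(m)}(\lambda_0z+\sum_i\lambda_it_i)$ over the standard simplex.

So for $|z|\le q$, the difference $|U(z)-U(0)|$ is at most $C\|u\|q^{\nu-k}$ if $m=k$, and at most $C\|u\|$ if $m<k$. In both cases it is at most $C/|\omega(0)|$ by (15). Since $|\omega(z)|\le2^m|\omega(0)|$ for $|z|\le q$, we get $M\le C$. □

We now combine Lemma 2.1 with Theorem 4.2 and Lemma 4.3 when $\theta<\nu$, and with (5) when $\theta=\nu$. This gives a bound for each column of $L$.

**Theorem 4.4** *Let $\Phi$ be given by (1) with any $\nu>0$, and let $v_1,\dots,v_n\in\mathbf R^d$ be distinct. Put $q_j=\min\{1,\min_{t<j}|v_j-v_t|\}$. Then for all labels and every diagonal $D$,*

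$$|L_{ij}|\le Cq_j^{-\theta},\qquad i>j,$$

*where $C$ depends only on $\nu$ and $d$.*

When $d\ge2$ and $\nu>1$ is not an integer, Theorem 4.2 still gives the exponent $\nu-\epsilon$ if the nodes near $y$ determine polynomials stably. Specifically, let $A\ge1$. Suppose that every polynomial of degree at most $k$ that is bounded by $1$ at the points of $S\cup\{y\}$ within distance $Aq$ of $y$ is bounded by $A$ on $|z-y|\le q$. Then (13) gives $M\le CA^{\nu+1}$. Example 5.3 shows that some such condition is needed.

## 5 Examples of Large Factors

Let $E=\{z:1\le|z|\le2\}$.

**Lemma 5.1** *The functions $\partial^\alpha\Phi$, $|\alpha|\le k+1$, are linearly independent on $E$.*

**Proof.** Suppose that $p(\partial)\Phi=0$ on $E$, with $\deg p\le k+1$. By analyticity the distribution $p(\partial)\Phi$ is supported at the origin, so $p(i\xi)(1+|\xi|^2)^{-s}$ is a polynomial. It tends to zero at infinity because $k+1<2s$. Hence $p=0$. □

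Let $e_1,e_2$ denote coordinate vectors, and consider the finite differences

$$\Psi_j=\sum_{i=0}^j(-1)^{j-i}\binom ji\Phi_{iqe_1},\qquad 0\le j\le k+1.$$

As $q\to0$, $q^{-j}\Psi_j\to(-\partial_1)^j\Phi$ uniformly on $E$. For $q\le1/2$,

$$\|\Psi_j\|^2\le C\int\frac{\min(1,q|\xi|)^{2j}}{(1+|\xi|^2)^{s}}\,d\xi\le\begin{cases}Cq^{2\min(j,\nu)}&\text{if } j\ne\nu,\\ Cq^{2\nu}\log(1/q)&\text{if } j=\nu.\end{cases} \tag{16}$$

In both examples below $q$ is sufficiently small, depending on $\nu$ and $d$. In particular, adding a point of $E$ to the nodes leaves them $q$-separated.

**Example 5.2 (equally spaced points).** Let $m$ be an integer nearest to $\nu$. Take $S=\{iqe_1:0\le i<m\}$ and $y=mqe_1$. Then $g_{S,y}$ is $\Psi_m$ plus a combination of $\Psi_0,\dots,\Psi_{m-1}$, and $\|g_{S,y}\|\le\|\Psi_m\|$.

By Lemma 5.1 and uniform convergence, $\max_E|\sum_{j\le m}\lambda_jq^{-j}\Psi_j|\ge\kappa\max_j|\lambda_j|$ for all coefficients $\lambda_j$. For $g_{S,y}$ we have $\lambda_m=q^m$, so $\max_E|g_{S,y}|\ge\kappa q^m$. Since $2\min(m,\nu)-m=\nu-\epsilon$, Lemma 2.1, (3) and (16) give

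$$\beta(q)\ge\begin{cases}\kappa q^{-(\nu-\epsilon)}&\text{if }\nu\notin\mathbf Z,\\ \kappa q^{-\nu}/\log(1/q)&\text{if }\nu\in\mathbf Z.\end{cases}$$

**Example 5.3 (nearly collinear points).** Let $d\ge2$, $\nu>1$ and $m=k+1$. Take $S=\{iqe_1:0\le i<m\}$ and move the last node slightly off the line:

$$y=mqe_1+q^\nu e_2.$$

Since $\nu>1$, the integral $\int|\xi|^2(1+|\xi|^2)^{-s}d\xi$ is finite, and so $\|\Phi_y-\Phi_{mqe_1}\|\le Cq^\nu$. By (16),

$$\|g_{S,y}\|\le\|\Psi_m\|+\|\Phi_y-\Phi_{mqe_1}\|\le Cq^\nu .$$

Each $\Phi_v$ with $v\in S$ takes equal values at $e_2$ and $-e_2$. Hence

$$g_{S,y}(e_2)-g_{S,y}(-e_2)=\phi(|e_2-y|)-\phi(|e_2+y|)\ge\kappa q^\nu,$$

because both distances tend to $1$, their squares differ by $4q^\nu$, and $\phi'(1)<0$. By (3), $|u_{S,y}|\ge\kappa q^{-\nu}$ at one of the points $\pm e_2$. Thus $\beta(q)\ge\kappa q^{-\nu}$.

Together with Theorem 4.4 and Lemma 2.1, these examples prove the main result.

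**Theorem 5.4** *Let $\Phi$ be the Matérn kernel (1) with $\nu>0$ and $d\ge1$, and let $\theta$ be given by (2). There are positive constants $\kappa,C,q_0$, depending only on $\nu$ and $d$, such that the following holds for $0<q\le q_0$. If $\nu=1$, or if $d=1$ and $\nu\in\mathbf Z$, then*

$$\kappa q^{-\theta}/\log(1/q)\le\beta(q)\le Cq^{-\theta}.$$

*In all other cases*

$$\kappa q^{-\theta}\le\beta(q)\le Cq^{-\theta}.$$

*The lower bounds are attained with at most $\lfloor\nu\rfloor+3$ points. The same bounds hold for $L^{-1}$ and for the unit Cholesky factor of $(Q+D^2)^{-1}$.*

We have not determined the exact logarithmic factor in the first case.

## 6 Green Functions in Arbitrary Domains

Let $\Omega\ne\mathbf R^d$ be a nonempty open set, and let $\mathcal H(\Omega)$ be the closure of $C_c^\infty(\Omega)$ in $\mathcal H$. The Dirichlet Green function $G_\Omega(\cdot,y)$ of $(1-\Delta)^s$ is the element of $\mathcal H(\Omega)$ that represents evaluation at $y$.

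For noninteger $\nu$, the Sobolev embedding alone shows that $G_\Omega$ vanishes at the boundary to order $\nu$. For $(-\Delta)^s$ with integer $s>d/2$ and odd $d\ge3$, Mayboroda and Maz'ya [8, 9] obtained the order $\nu+1/2$ in every bounded domain. Theorem 3.3 identifies the corresponding gain for fractional orders.

**Theorem 6.1** *Let $\nu=s-d/2$ be positive and not an integer. For every open set $\Omega\ne\mathbf R^d$ and all $z,y\in\Omega$,*

$$|G_\Omega(z,y)|\le C\,\mathrm{dist}(y,\partial\Omega)^{\nu+\epsilon},$$

*where $C$ depends only on $\nu$ and $d$. For $\Omega=\mathbf R^d\setminus\{0\}$ the exponent cannot be increased.*

**Proof.** Place the origin at a boundary point nearest to $y$, so that $\mathcal H(\Omega)\subseteq\mathcal H_0$. Let $g=G_\Omega(\cdot,y)$. By (6), $\|g\|^2=g(y)\le C|y|^\nu\|g\|$, so $g(y)\le C|y|^{2\nu}$.

For $R\le R_0$, multiplication by $\eta_R$ preserves $C_c^\infty(\Omega)$ and is bounded on $\mathcal H_0$. Hence $\eta_Rg\in\mathcal H(\Omega)$, and (11) gives

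$$\|\eta_Rg\|^2\le2\eta_R(y)g(y)\le CR^{-2\epsilon}|y|^{2\nu+2\epsilon}.$$

The bound follows from (12), since $\nu\ge\epsilon$.

Now let $\Omega=\mathbf R^d\setminus\{0\}$ and $y=te_1$ with $t\downarrow0$. Let $\Pi$ be the orthogonal projection onto the span of the $\partial^\alpha\Phi$, $|\alpha|\le k$. By Lemma 2.2 this span is the orthogonal complement of $\mathcal H(\Omega)$, so

$$G_\Omega(\cdot,y)=f_t-\Pi f_t,\qquad f_t=\Phi_y-\sum_{j\le k}\frac{(-t)^j}{j!}\partial_1^j\Phi .$$

On $E$ we have $f_t=(-t)^{k+1}\partial_1^{k+1}\Phi/(k+1)!+O(t^{k+2})$. By Lemma 5.1, for small $t$,

$$\max_E|G_\Omega(\cdot,y)|\ge\kappa\,(t^{k+1}+\|\Pi f_t\|).$$

If $\nu-k\ge1/2$, then $\nu+\epsilon=k+1$ and we are done.

Otherwise $\nu+\epsilon=2\nu-k<k+1$. The series for $K_\nu$ gives $\Phi(z)=\phi_0(|z|^2)+|z|^{2\nu}\phi_1(|z|^2)$, with $\phi_0,\phi_1$ entire and $\phi_1(0)\ne0$. It follows that $\partial_1^kf_t(0)=\lambda t^{2\nu-k}+O(t^{k+1})$ for a constant $\lambda\ne0$. Since

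$$|\partial_1^kf_t(0)|=|\langle f_t,\partial_1^k\Phi\rangle|\le C\|\Pi f_t\|,$$

we again obtain $\max_E|G_\Omega(\cdot,y)|\ge\kappa t^{\nu+\epsilon}$. □

## 7 Support Vector Machines

The definition of $\beta(q)$ allows every diagonal matrix $D$, and the examples of Section 5 use $D=0$. On the central path $x(\mu)$ of (P), however, one meets only the matrices

$$D^2=\mu\big(X^{-2}+(cI-X)^{-2}\big),\qquad X=\mathrm{diag}(x(\mu)). \tag{17}$$

This restriction does not improve the worst case.

**Theorem 7.1** *For the kernel (1) and any $n\ge2$ distinct points, there are labels such that, for all sufficiently large $c$, the unit Cholesky factor of $Q+D^2$ along the central path of (P) converges to that of $Q$ as $\mu\to0$. Consequently $\beta(q)$ is unchanged if $D$ is restricted to the matrices (17), with $c$ and $\mu$ ranging over the positive numbers.*

**Proof.** The matrix

$$\Theta=K^{-1}-\frac{K^{-1}ee^TK^{-1}}{e^TK^{-1}e}$$

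is positive semidefinite, and its null space is spanned by $e$. Since $n\ge2$, its diagonal entries are positive.

Choose $a\in\{-1,1\}^n$ to maximize $a^T\Theta a$. Changing the sign of $a_i$ changes this value by $4\Theta_{ii}-4a_i(\Theta a)_i$, which cannot be positive. So $x^*=D_a\Theta a$ satisfies $x_i^*\ge\Theta_{ii}>0$.

We have $a^Tx^*=e^T\Theta a=0$. Moreover $K\Theta a-a$ is a multiple of $e$, so $Qx^*-e$ is a multiple of $a$. For $c>\max_ix_i^*$, the point $x^*$ is therefore the unique solution of (P), and no bound is active at it. Hence $x(\mu)\to x^*$, and $D\to0$ by (17).

The Cholesky factor is continuous at the positive definite matrix $Q$, which proves the first statement. The second follows because, by the proof of Lemma 2.1, the supremum $\beta(q)$ is already obtained with $D=0$, and the labels affect only the signs in $L$. □
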